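# Tree Consensus is exactly as hard to approximate as Consensus Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract**

Minimum Consensus Clustering asks for a partition with the fewest pairwise disagreements with a list of input partitions. It is APX-hard even for three inputs [P. Bonizzoni, G. Della Vedova, R. Dondi, T. Jiang, J. Comput. System Sci. 74 (2008) 671–696]. In its hierarchical version the inputs are trees on a common leaf set, and we look for a tree of arbitrary degree minimizing the total triplet or quartet distance to them. A triplet or quartet resolved in only one of two trees costs a fixed rational $p\in(0,1]$.

We prove that, for every bound on the number of inputs, the two problems have the same approximation threshold for randomized polynomial-time algorithms. More generally, let the input trees come from any class closed under relabelling and leaf deletion. Then the threshold is that of Consensus Clustering with input blocks of size at most $s$, where $s$ is an explicit parameter of the class. Consequently the tree problem has a randomized PTAS for inputs of bounded degree and a randomized $(1.21+\varepsilon)$-approximation for arbitrary inputs, improving on the ratio 2. It has no PTAS for three arbitrary inputs unless P = NP.

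## 1. Introduction

Different experiments on the same objects rarely give the same clustering. A standard way to reconcile them is to compute a median, that is, a clustering of minimum total distance to the given ones. For partitions, with the distance counting the pairs that are treated differently, this is MINIMUM CONSENSUS CLUSTERING.

Bonizzoni, Della Vedova, Dondi and Jiang [7] proved that this problem is APX-hard on three partitions, although its maximization version has a PTAS. Ailon, Charikar and Newman [3] gave a $4/3$-approximation, and Azgor et al. [4] recently obtained the ratio $1.21+\varepsilon$. A PTAS exists when the number of output blocks is bounded [6,9].

Many clustering methods, and all phylogenetic ones, return a tree instead of a partition. The role of pairs is then played by triplets of leaves in rooted trees and by quartets in unrooted trees. We call the resulting problem MINIMUM TREE CONSENSUS. Bansal, Dong and Fernández-Baca [5] formulated it for trees of arbitrary degree, with a penalty $p$ for a triplet or quartet that only one of the two trees resolves. They observed that the best input tree is a 2-approximation for $p\ge1/2$, and a constant-factor approximation for smaller positive $p$. Lafond and Scornavacca [14] proved NP-hardness for binary trees. We know of no published constant ratio below 2 for an unbounded number of inputs, even binary ones.

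The scheme of Jiang, Kearney and Li [11] maximizes the number of agreeing quartets, and gives no ratio for the minimization version. Correlation clustering has been used in algorithms and in hardness proofs for the different problem of fitting a tree metric to distances [8,13].

A tree contains a partition at every node and an ordering along every path, and the choices made at different levels interact. One might therefore expect trees to be strictly harder to aggregate than partitions. In this paper we show that they are not. A $\rho$-approximation for either problem gives a $(\rho+\varepsilon)$-approximation for the other, without increasing the number of inputs, for every fixed rational $p\in(0,1]$.

The correspondence is fine enough to cover every class of input trees closed under relabelling and leaf deletion, the output tree being unrestricted. Only one feature of the class matters: the largest $s$ such that a node can have arbitrarily many branches with at least $s$ leaves. The threshold for the class is that of CONSENSUS CLUSTERING on partitions with blocks of size at most $s$. Thus flat consensus is the only obstacle to a PTAS for trees. We identify these thresholds with one another; their numerical values remain unknown in general.

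Our algorithm follows the plan that Kenyon-Mathieu and Schudy [12] used for rankings: compute a local optimum, decompose it, and approximate the expensive parts additively. Repeating a step whose error is measured against the current solution is also the idea of [2]. Two further tools are needed here. A Helly argument transfers the position of a leaf between two nearby trees. A linearization shows that rearranging the small branches at a node is, up to a lower-order error, an instance of CONSENSUS CLUSTERING with at most one partition from each input tree.

Section 2 contains the definitions and the main theorem. Section 3 reduces partitions to trees. Section 4 describes the decomposition and an additive approximation scheme. Section 5 reduces trees to partitions, and Section 6 completes the classification.

## 2. Preliminaries

For partitions $\pi,\pi'$ of a set, $d(\pi,\pi')$ is the number of pairs co-clustered in exactly one of them.

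**Minimum Consensus Clustering.** Given partitions $\pi_1,\dots,\pi_k$ of a set $U$, find a partition $\pi$ of $U$ minimizing $c(\pi)=\frac1k\sum_i d(\pi,\pi_i)$.

An unrooted tree on $V$ has leaf set $V$ and no node of degree two. In a rooted tree every internal node has at least two children. We write $T|Y$ for the restriction of $T$ to $Y\subseteq V$. The *branches* at an internal node $u$ are the leaf sets of the components of $T-u$ or, in a rooted tree, the leaf sets below the children of $u$. In an unrooted tree, a *clade* is the set of leaves on one side of an edge, and the *median* of three leaves is the node at which they lie in three different branches.

A *quartet* is a set of four leaves. It is *resolved*, written $xy|ab$, if the $x$–$y$ path avoids the $a$–$b$ path. A quartet with no such resolution is a *star*. Likewise, a triplet of a rooted tree is either resolved, written $xy|a$, or unresolved.

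We use two standard facts [15].

- For fixed $a,b$, the pairs $xy$ with $xy|ab$ are the co-clustered pairs of a partition. The same holds for $xy|a$ with $a$ fixed.
- An unrooted tree is determined by the quartets containing any one fixed leaf.

**Definition 2.1.** Fix a rational $p\in(0,1]$. Two trees on the same quartet or triplet have distance 0 if they are equal, 1 if they are resolved differently, and $p$ if exactly one is resolved. The distance $d(T,T')$ is the sum of these values over all quartets for unrooted trees, and over all triplets for rooted trees.

**Minimum Tree Consensus.** Given trees $T_1,\dots,T_k$ on a set $V$ of $N$ leaves, all rooted or all unrooted, find a tree $T$ of the same kind minimizing $c(T)=\frac1k\sum_i d(T,T_i)$.

In both problems we assume that the inputs are not all equal, so that the optimum $\mathrm{OPT}$ is at least $p/k$.

**Definition 2.2.** A class $\mathcal C$ of trees is *hereditary* if it is closed under relabelling and restriction. Its *width* $s(\mathcal C)$ is the supremum of the integers $s\ge1$ such that, for every $m$, some tree of $\mathcal C$ has a node with $m$ branches of at least $s$ leaves each. If there is no such integer, the width is 1.

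Trees of bounded degree have width 1, and the class of all trees has infinite width.

The *threshold* of a problem is the infimum of the ratios achieved, with probability at least $2/3$, by polynomial-time algorithms. For $\kappa,s\in\{1,2,\dots,\infty\}$, let $\rho(\kappa,s)$ be the threshold of MINIMUM CONSENSUS CLUSTERING on at most $\kappa$ partitions whose blocks have size at most $s$.

**Theorem 2.1.** *Let $\mathcal C$ be a hereditary class of rooted or of unrooted trees. For every $\kappa$ and every rational $p\in(0,1]$, the threshold of MINIMUM TREE CONSENSUS on at most $\kappa$ input trees from $\mathcal C$ is $\rho(\kappa,s(\mathcal C))$.*

We will need two elementary lemmas. The second is a fractional Helly statement in the spirit of [1].

**Lemma 2.2.** *If the blocks of $\pi_0$ have size at most $\ell$, then those of $\pi$ have size at most $\ell+\sqrt{2d(\pi,\pi_0)}$.*

*Proof.* A block of $\pi$ of size $m>\ell$ contains at least $m(m-\ell)/2\ge(m-\ell)^2/2$ pairs separated by $\pi_0$. □

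**Lemma 2.3.** *Let $C$ be a random subtree of a tree $G$, and suppose that two independent copies of $C$ are disjoint with probability at most $\zeta^2$. Let $A_0,A_1,\dots$ be pairwise intersecting subtrees, each disjoint from $C$ with probability at most $\zeta$. Then some vertex $o$ lies in every $A_j$ and satisfies $\Pr[o\notin C]\le2\zeta$.*

*Proof.* Call a subtree heavy if it contains $C$ with probability greater than $\zeta$. Any two heavy subtrees intersect, and each of them intersects every $A_j$. By the Helly property of subtrees, all these subtrees share a vertex $o$.

No component of $G-o$ is heavy. If $z=\Pr[o\notin C]$, two copies of $C$ therefore lie in different components with probability at least $z(z-\zeta)$. Hence $z(z-\zeta)\le\zeta^2$, and $z\le2\zeta$. □

## 3. Inapproximability of Tree Consensus

The reduction pads the instance with many dummy leaves, a device also used in [13,14].

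**Theorem 3.1.** *Let $\mathcal C$ be hereditary and $\varepsilon>0$. A $\rho$-approximation for MINIMUM TREE CONSENSUS on at most $\kappa$ trees from $\mathcal C$ gives a $(\rho+\varepsilon)$-approximation for MINIMUM CONSENSUS CLUSTERING on at most $\kappa$ partitions with blocks of size at most $s(\mathcal C)$.*

*Proof.* We may assume $s=s(\mathcal C)\ge2$. Given $\pi_1,\dots,\pi_k$ on $n$ elements, add $m\ge3$ dummy elements as singletons. We build trees $T_i\in\mathcal C$ having a node, the root in the rooted case, whose branches are the blocks of the padded $\pi_i$.

If $s$ is finite, then by the pigeonhole principle some rooted shape with $s$ leaves can be repeated arbitrarily often around a node of a tree of $\mathcal C$. We use its restrictions for the blocks.

If $s$ is infinite, note that a large rooted tree has large degree or large depth, so it restricts to a large star or a large caterpillar. One of these two families of shapes can therefore be used for blocks of every size.

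Consider the unrooted case. Let $\pi^*$ be optimal, and build a tree from it in the same way. Quartets with three or four dummies are stars in this tree and in every $T_i$. A quartet with exactly two dummies costs $p$ when its other two leaves are treated differently by $\pi^*$ and $\pi_i$, and 0 otherwise. So the tree has cost at most
$$p\tbinom m2c(\pi^*)+(m+1)n^4 .$$

Conversely, let $T$ be any tree. For dummies $a,b$, let $\pi_{ab}$ be the partition of the original elements defined by $xy|ab$. If $\pi_{ab}$ and $\pi_i$ differ on $xy$, then $T$ and $T_i$ differ on $\{x,y,a,b\}$. Thus the cheapest $\pi_{ab}$ satisfies $p\binom m2c(\pi_{ab})\le c(T)$. A large enough $m=O(\rho kn^4/(p\varepsilon))$ proves the statement.

In the rooted case we use one dummy $a$ and the relation $xy|a$. The factor $\binom m2$ becomes $m$, and the additive term becomes $n^3$. □

## 4. An additive approximation scheme

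In Sections 4 and 5 all input trees are unrooted. The *positions* of a tree are its edges and internal nodes, and they form a tree under incidence. A leaf is *moved* to a position by attaching a copy of it there (at the midpoint, for an edge) and deleting the original. We fix a tree $T_0$ on $V$ that is *locally optimal*: no move of a single leaf decreases its cost.

### 4.1. Pieces

A *piece* $P$ is a set of $h\le2$ disjoint clades of $T_0$, called *holes*, each with at least $n/8$ leaves. Here $n$ is the size of the set $U$ of *free* leaves, those lying in no hole. There are $O(N^2)$ pieces.

Let $L$ consist of the free leaves and of one element for each hole. A free leaf has weight 1, and a hole $H$ has weight $|H|$. The weight of a subset of $L$ is the product of the weights of its elements. Contracting the holes turns $T_0$ into a tree on $L$, again denoted $T_0$.

A *source* is a tree on $L$ obtained by choosing an index $i$ and a representative leaf in each hole, and restricting $T_i$ to $U$ and the representatives. For a tree $S$ on $L$, let $c_P(S)$ be its expected weighted quartet distance to a uniformly random source. Equivalently, $c_P$ is the part of $c$ due to quartets with at most one leaf in each hole. Moving a free leaf to a position of the contracted tree changes no other quartet. Hence no such move decreases $c_P(T_0)$.

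Let $K$, $K_3$ and $M$ be the total weights of the pairs, triples and quartets of $L$. Let $W$ be the product of the sizes of the holes. For $n\ge100$, the lower bound on these sizes gives
$$K=\Theta(Wn^{2-h}),\qquad K_3=\Theta(nK),\qquad M=\Theta(n^2K),\qquad nN=O(K).\tag{1}$$

Let $u$ be an internal node of the contracted tree $T_0$. For each branch $B$ at $u$, let $P_B$ consist of the holes in $B$ and of one new hole, containing all leaves outside $B$. Suppose that a tree $S$ on $L$ has a node with the same branches as $u$. Let $S_B$ be obtained from it by contracting everything outside $B$. Then
$$c_P(S)=c_{\rm top}+\sum_B c_{P_B}(S_B).\tag{2}$$
Here $c_{\rm top}$ is the cost of the quartets with no three elements in one branch. The branches determine the topology of such a quartet, so $c_{\rm top}$ does not depend on $S$.

For $h\le1$, call $u$ *balanced* if every branch has at most $7n/8$ free leaves. For $h=2$, call it balanced if the holes lie in different branches and each of these two branches has at most $7n/8$ free leaves. An ordered triple of distinct elements of $L$ is *admissible* if its first $h$ entries are the holes.

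**Lemma 4.1.** *There is an absolute constant $\theta<1$ such that the following hold for $n\ge100$.*

1. *If $u$ is balanced, then every $P_B$ is a piece, their quartet weights $M_B$ satisfy $\sum_BM_B\le\theta M$, and the pairs separated by $u$ have weight $\Omega(K)$.*
2. *At least half of the admissible triples have a balanced median in $T_0$.*

*Proof.* (1) Each new hole contains an old hole or at least $n/8$ free leaves, and no branch contains two holes. So $P_B$ is a piece. Moreover, $M-\sum_B M_B$ is the weight of the quartets with no three elements in one branch.

For $h\le1$, divide the branches into two groups with at least $n/8$ free leaves each. Count the quartets with two elements from each group and the pairs with one from each, always including the hole if there is one. By (1), they have weights $\Omega(M)$ and $\Omega(K)$.

For $h=2$, the pair of holes has weight $\Omega(K)$. A constant fraction of the pairs of free leaves are contained in neither of the two branches with a hole. Adding the two holes to these pairs gives quartets of total weight $\Omega(M)$.

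(2) Call a clade light if it has fewer than $n/8$ free leaves. If the median of an admissible triple is not balanced, then two of its entries, not both holes, share a light clade. Two light clades do not cover $L$, so they are nested or disjoint. Thus each element shares a light clade with fewer than $n/8$ free leaves. The fraction of bad triples is at most $3n/(8(n-1))\le1/2$. □

### 4.2. The scheme

The next lemma combines a skeleton like that of [11] with the sampling in rounds of [10].

**Lemma 4.2.** *For every fixed $\xi>0$, a tree $S$ on $L$ with $c_P(S)\le\min c_P+\xi M$ can be found in polynomial time.*

*Proof.* Let $\ell$ be a large constant. If $n\le\ell$, use exhaustive search. Otherwise let $T$ be optimal.

Mark the holes and between 1 and $\ell$ internal nodes of $T$, so that each component left after deleting the marked vertices has at most $n/\ell$ free leaves. The usual bottom-up greedy procedure does this. Mark also the medians of triples of marked vertices. There are now $O(\ell)$ marked vertices, and each component is adjacent to one or two of them. The *skeleton* is the tree on the marked vertices that joins two of them when no other lies between them.

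A *labelling* $\sigma$ assigns to each free leaf an edge of the skeleton, or a vertex of it other than a hole. Attach each free leaf at its label and restrict to $L$; call the result $T_\sigma$. The topology of a quartet in $T_\sigma$ depends only on the labels of its own free leaves.

Label each free leaf with the vertex or edge corresponding to its component. Then $T_\sigma$ agrees with $T$ on every quartet with no two free leaves in one component. The other quartets have weight at most $n^2K/\ell=O(M/\ell)$.

Start from this labelling and divide $U$ into $\ell$ fixed groups of size at most $2n/\ell$. Process the groups in turn. For each group, sample $\ell^4$ triples of $L$ independently, with probabilities proportional to their weights.

For a leaf $x$ of the group and a label $\lambda$, consider the cost of the quartets containing $x$ if $x$ alone is relabelled $\lambda$. The sample, with its current labels, gives an unbiased estimate of this cost with standard deviation at most $K_3/\ell^2$. Give every leaf of the group the label with the smallest estimate.

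There are $O(\ell)$ labels, so the expected loss per leaf is $O(K_3/\ell)$. Quartets with at least two leaves in the group have weight $O(n^2K/\ell^2)$. Thus some sequence of samples increases the cost by $O(M/\ell)$ in total.

The final labelling is determined by the skeleton, the samples and their labels. We enumerate these polynomially many possibilities and return the cheapest tree. □

## 5. An approximation algorithm for Tree Consensus

**Theorem 5.1.** *Fix $\rho\ge1$ and $\varepsilon>0$. Given unrooted trees $T_1,\dots,T_k$, a tree of cost at most $(\rho+\varepsilon)\mathrm{OPT}$ can be found in deterministic polynomial time with an oracle that $\rho$-approximates MINIMUM CONSENSUS CLUSTERING. Each call has the form $(\pi_i)_{i\in I}$, where $I\subseteq\{1,\dots,k\}$ and $\pi_i$ is the partition induced on a common set $F\subseteq V$ by the branches at one node of $T_i$.*

The oracle is used through the following operation. Suppose that $F$ is a union of branches at a node of a tree $S$, called the *centre*, and that at least three branches lie outside $F$. These other branches are *fixed*. The *type* of $S$ is the partition of $F$ into branches.

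For any partition $\pi$ of $F$, define a tree $S[\pi]$ of type $\pi$ as follows. Root $S$ at the centre and keep the fixed branches. For each block $C$ of $\pi$, join the rooted restriction $S|C$ to the centre by an edge.

The constant $\gamma>0$ below will be chosen sufficiently small in terms of $\varepsilon$, $p$ and $\rho$. We assume $\varepsilon\le1/2$.

**Algorithm 1.** IMPROVE$(T_0)$

1. Process the pieces $P$ in order of increasing $|L|$.
2. If $n<100$, let $S_P$ be an optimal tree for $P$. Otherwise let $S_P$ be the cheapest of $T_0$, the tree of Lemma 4.2 with $\xi=\varepsilon\gamma/2$, and the candidates of step 3.
3. For each admissible triple $t_0$ with balanced median $u$, each choice $r_0$ of representatives, and each integer $0\le J\le n^2$:
   - Let $\pi_0$ consist of the branches at $u$ that avoid $t_0$ and have at most $\sqrt J$ leaves. Let $F$ be their union.
   - For $1\le i\le k$, let $\pi_i$ be the partition of $F$ induced by the branches of $T_i$ at the median of $t_0$, with the holes replaced by $r_0$.
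   - Let $I=\{i: d(\pi_i,\pi_0)\le J\}$. Let $\tilde\pi$ be the oracle's answer for $(\pi_i)_{i\in I}$, or $\pi_0$ if $I$ is empty.
   - Identify the new holes of the trees $S_{P_B}$ into one centre, obtaining a tree $\hat S$ of type $\pi_0$. Add $\hat S[\tilde\pi]$ to the candidates.
4. Return $S_P$ for the piece with no holes.

To prevent errors from accumulating over the levels, we use the potential
$$\Psi(\Phi,M)=\frac{\varepsilon\Phi}{1+(\Phi/(\gamma M))^{1/6}},\qquad\Psi(\Phi,0)=0 .$$
The function $x/(1+x^{1/6})$ is concave, with derivative in $(0,1]$. Hence $\Psi$ is concave and homogeneous of degree one, and therefore superadditive. It is also nondecreasing in both arguments and 1-Lipschitz in $\Phi$.

**Lemma 5.2.** *For every piece $P$ and every tree $T$ on $L$,*
$$c_P(S_P)\le\rho\,c_P(T)+\Psi(\Phi,M),\qquad\text{where }\Phi=c_P(T_0)+c_P(T).$$

*Proof of Theorem 5.1.* Start with any tree, and alternate local search with IMPROVE. Local search takes polynomial time, since all costs lie in $[0,N^4]$ and have a common denominator $O(k)$.

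By Lemma 5.2, a round replaces a cost $c$ by at most $(\rho+\varepsilon)\mathrm{OPT}+\varepsilon c$. After $O(\log(kN))$ rounds the cost is at most $\bigl(\frac{\rho+\varepsilon}{1-\varepsilon}+\varepsilon\bigr)\mathrm{OPT}$. Rescale $\varepsilon$. □

The rest of this section proves Lemma 5.2 by induction on $|L|$. The cases $n<100$ and $\Phi=0$ are immediate. If $\Phi\ge\gamma M$, then $\Psi(\Phi,M)\ge\varepsilon\gamma M/2$, and the additive candidate suffices.

We may therefore assume that $\beta=(\Phi/M)^{1/6}$ lies in $(0,\gamma^{1/6})$, and so is as small as we need. By (1),
$$\Phi=\Theta(\beta^6n^2K).$$
From now on, implicit constants depend only on $p$ and $\rho$.

### 5.1. Choosing the node

Choose $t_0=(a,b,z)$ uniformly among the admissible triples with a balanced median $u$. Choose $r_0$ uniformly and independently, and let $J=\lfloor\beta^4n^2\rfloor$. Define $F,\pi_0,\pi_i,I$ as in the algorithm.

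The blocks of $\pi_0$ have at most $\beta^2n$ leaves. Each fixed branch avoiding $t_0$ has more than $\beta^2n$ leaves, all free. In the $j$th such branch choose a uniformly random leaf $z_j$, and put $t_j=(a,b,z_j)$. The elements $a,b,z,z_1,z_2,\dots$ are the *pivots*, one in each fixed branch.

For a tree $S$ on $L$, we use two measures of its disagreement with $T_0$.

- $X_S(t)$ is the set of free leaves $x\notin t$ such that $S$ and $T_0$ differ on $t\cup\{x\}$.
- $Y_S$ is the number of quartets containing $a$ and $b$ on which $S$ and $T_0$ differ.

Compare the partitions of $U$ into branches at the medians of $t_0$ in $S$ and in $T_0$. They differ on at most
$$n|X_S(t_0)|+Y_S\tag{3}$$
pairs. Indeed, suppose that they differ on a pair $xy$ avoiding $X_S(t_0)$. Then both leaves form a star with $t_0$ in both trees, and exactly one of the trees has $xy|ab$.

Let $R$ be a source with index $i$. Define two more sources with the same index. The source $R_0$ uses the representatives $r_0$. The source $R_1$ takes the representative of the first hole from $R$ and that of the second from $r_0$; if $h\le1$, then $R_1=R$. Let $Z_R$ be the sum of (3) over $S=R,R_0,R_1$.

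Finally, two triples *clash* if $T$ and $T_0$ differ on their union. Let $\alpha(t)$ be the fraction, by weight, of the triples that clash with $t$.

**Claim 5.3.** *Two triples drawn independently by weight clash with probability $O(\beta^6)$. Moreover, the pivots and $r_0$ can be chosen so that, with $X=\bigcup_{j\ge0}X_T(t_j)$,*
$$|X|=O(\beta^4n),\qquad\sum_{j\ge0}\alpha(t_j)=O(\beta^4),\qquad Y_T+\mathbb E_RZ_R=O(\beta^6n^2).$$

*Proof.* The quartets on which $T$ and $T_0$ differ have weight at most $\Phi/p$. The same bound holds on average for a source in place of $T$.

Let $v$ be a heaviest element of $L$, and let $w$ be its weight. The union of two clashing triples contains a quartet on which the trees differ. If the union contains $v$, this quartet can be chosen to contain $v$. The two remaining entries among the six are therefore not both $v$.

The choices for these two entries have total weight at most $N^2-w^2\le2N(N-w)\le4K$. So clashing pairs of triples have weight $O(\Phi K)=O(\beta^6K_3^2)$, which is the first statement.

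All admissible triples have weight $W$, and together they have weight $\Theta(nK)$. For a uniformly random admissible triple $t=(a,b,z)$, double counting now gives
$$\mathbb E|X_T(t)|=O(\beta^6n),\qquad\mathbb E\,Y_T=O(\beta^6n^2),\qquad\mathbb E\,\alpha(t)=O(\beta^6).$$
The first two bounds also hold for a uniformly random source, and each of $R,R_0,R_1$ is one.

By Lemma 4.1, the distribution of $t_0$ is at most twice the uniform distribution. Given $a$ and $b$, a fixed leaf is chosen as some $z_j$ with probability at most $1/(\beta^2n)$. Hence a fixed admissible triple occurs among the $t_j$ with at most $O(\beta^{-2})$ times its uniform probability. All the claimed bounds thus hold in expectation, and Markov's inequality gives a choice satisfying them simultaneously. □

We fix such a choice.

### 5.2. Repairing the competing tree

**Claim 5.4.** *There is a tree $T'$ with the same fixed branches as $T_0$, of some type $\pi'$, such that*
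$$c_P(T')\le c_P(T)+O(\beta\Phi),\qquad d(\pi',\pi_0)=O(\beta^6n^2).$$

*Proof.* Let $u'$ be the median of $t_0$ in $T$. We first show that the pivots lie in different branches at $u'$.

Since $|X|<\beta^2n$, the branch of $z_j$ in $T_0$ contains a leaf $y_j\notin X$. In $T$, this leaf forms a star with $t_0$, and either $y_j=z_j$ or $y_jz_j|ab$. So $y_j$ and $z_j$ share a branch at $u'$ that avoids $t_0$. The leaf $y_j$ also forms a star with every other $t_{j'}$, so these branches are distinct. In particular, $X$ contains no pivot.

For a triple $\tau$, the positions at which a new leaf forms a prescribed quartet with $\tau$ make up a subtree, which we call a *cell*. For a resolved quartet, the cell consists of the positions in one direction from the median of $\tau$. For the star, it consists of the positions in none of the three directions leading to $\tau$.

Fix $x\in X$ and draw $\tau$ by weight. Let $C$ be the cell of $\tau$ in $T$ prescribed by $T_0|(\tau\cup\{x\})$. If $x\in\tau$, let $C$ contain all positions. Define $A_j$ in the same way from $t_j$.

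The cells of two triples that do not clash intersect. Indeed, $T$ and $T_0$ agree on their union, so the attachment of $x$ to that restriction of $T_0$ can be reproduced in $T$. Likewise the $A_j$ have a common position, because the two trees agree on the pivots.

By Claim 5.3, Lemma 2.3 applies with $\zeta=O(\beta^3)$. It gives a position $o_x\in\bigcap_jA_j$ of $T$ at which $x$ forms the same quartets as in $T_0$, except for weight $2\zeta K_3$. Exchanging the two trees and omitting the $A_j$ gives a position $o'_x$ of $T_0$ at which $x$ forms the same quartets as in $T$, with the same error.

Let $g(S)$ be the cost of the quartets containing $x$ in $S$, and let $g(S,o)$ be this cost after moving $x$ to $o$. Local optimality gives the middle inequality in
$$g(T,o_x)\le g(T_0)+2\zeta K_3\le g(T_0,o'_x)+2\zeta K_3\le g(T)+4\zeta K_3 .$$

Obtain $T'$ by moving all $x\in X$ to their positions $o_x$ simultaneously. Quartets with at least two leaves in $X$ have weight at most $|X|^2K$. Therefore
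$$c_P(T')-c_P(T)\le4\zeta K_3|X|+O(|X|^2K)=O(\beta^7n^2K)=O(\beta\Phi).$$

The trees $T'$ and $T_0$ agree on every quartet containing some $t_j$. Hence the branches at $u'$ containing pivots are exactly the fixed branches, and the others form a partition $\pi'$ of $F$.

On $F\setminus X$, the partitions $\pi'$ and $\pi_0$ differ on at most $Y_T$ pairs. By Lemma 2.2, the blocks of $\pi'$ have size at most $\beta^2n+\sqrt{2Y_T}+|X|=O(\beta^2n)$. Thus $d(\pi',\pi_0)\le Y_T+O(\beta^2n|X|)=O(\beta^6n^2)$. □

### 5.3. The Consensus Clustering instance

A *context* is a pair of elements of $L$ not contained in a single fixed branch. By Lemma 4.1, the total weight $\Gamma$ of the contexts is $\Theta(K)$. We scale the objective of the oracle as
$$f(\pi)=\frac{p\Gamma}{k}\sum_{i\in I}d(\pi,\pi_i).$$

A source $R$ with index $i$ is *near* if $i\in I$ and $Z_R\le\beta^3n^2$. Applying (3) to $R_0$ gives $d(\pi_i,\pi_0)\le Z_R$. So a source that is not near has $Z_R>\beta^4n^2$, and such sources form a fraction $O(\beta^2)$. In particular $|I|\ge k/2$. By Lemma 2.2, the blocks of $\pi_i$ have size at most $3\beta^2n$ for all $i\in I$.

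Let $x,y\in F$. A context is *generic for $xy$* at a node of a tree if its elements lie in two different branches, neither of which contains $x$ or $y$. The quartet formed by $x,y$ and a generic context $\{v,v'\}$ is $xy|vv'$ if $x$ and $y$ share a branch, and a star otherwise.

**Claim 5.5.** *Let $R$ be a near source with index $i$, and let $u_R$ be the median of $t_0$ in $R$. There is a set $O_R\subseteq F$ of size $O(Z_R/(\beta n))$ such that, for all $x,y\in F\setminus O_R$:*

1. *$x$ and $y$ share a branch at $u_R$ if and only if they share a block of $\pi_i$;*
2. *the contexts that are not generic for $xy$ at $u_R$ have weight $O(\beta K)$.*

*Proof.* Regard the medians of $t_0$ in $R_0,R_1,R$ as nodes of $T_i$. Suppose first that they are not all equal. Then they differ for two consecutive sources in this list, and the two corresponding triples of leaves of $T_i$ have two leaves in common.

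A leaf forming a star with either triple joins the path between the common leaves at the median of that triple. So no leaf forms a star with both. Every leaf of $F$ forms a star with $t_0$ in $T_0$, hence $|F|\le Z_R/n$. We take $O_R=F$.

Otherwise statement 1 holds on all of $F$. Let $O_R$ consist of $F\cap X_R(t_0)$ and of the leaves of $F$ whose branch at $u_R$ has more than $\beta n$ free leaves. Each leaf of the second kind belongs to at least $(\beta-\beta^2)n$ of the pairs bounded by (3). This gives the bound on $|O_R|$.

For $x,y\notin O_R$, the branches of $x$ and $y$ contain no hole and have at most $\beta n$ leaves each. The contexts meeting them have weight at most $2\beta nN$.

Any other context that is not generic lies inside one branch at $u_R$. If both its elements are free, then it lies in a block of $\pi_0$ or is one of the pairs bounded by (3). There are at most $\beta^2n^2+Z_R$ such contexts. If one element is a hole, then the other belongs to $X_R(t_0)$, and such contexts have weight at most $NZ_R/n$. By (1), the total is $O(\beta K)$. □

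The factor $\rho$ multiplies all of $f$, so we must check that $f$ does not overstate the cost of the tree.

**Claim 5.6.** *We have $f(\pi_0)\le c_{\rm top}+O(\beta\Phi)$ and $d(\tilde\pi,\pi_0)=O(\beta^6n^2)$.*

*Proof.* Let $R$ be a near source with index $i$, and let $xy$ be a pair avoiding $O_R$ on which $\pi_i$ and $\pi_0$ differ. The contexts that are generic for $xy$ both at $u_R$ and at $u$ have weight $\Gamma-O(\beta K)$.

Each of them gives a quartet on which $R$ and $T_0$ have distance $p$, and which has no three elements in one branch at $u$. No quartet is obtained twice, since $xy$ is its only pair that shares a branch at exactly one of the two nodes.

The differing pairs that meet $O_R$ number $O(\beta^2n|O_R|)=O(\beta Z_R)$. Write $c_{\rm top}(R)$ for the value of $c_{\rm top}$ measured against $R$ alone. We obtain
$$p\Gamma\,d(\pi_0,\pi_i)\le c_{\rm top}(R)+O(\beta KZ_R).$$
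This also holds if $i\in I$ and $R$ is not near, because then $d(\pi_0,\pi_i)\le\beta^4n^2\le\beta Z_R$. Averaging over the sources proves the first statement.

For the second, the triangle inequality gives
$$\tfrac12p\Gamma\,d(\tilde\pi,\pi_0)\le f(\tilde\pi)+f(\pi_0)\le(1+\rho)f(\pi_0)=O(\Phi).\qquad\square$$

**Claim 5.7.** *Let $\pi$ and $\bar\pi$ be partitions of $F$ within distance $O(\beta^6n^2)$ of $\pi_0$. Let $S$ have type $\pi$ and the same fixed branches as $T_0$. Then*
$$c_P(S[\bar\pi])-c_P(S)=f(\bar\pi)-f(\pi)+O(\beta\Phi).$$

*Proof.* Let $D$ be the set of pairs on which $\pi$ and $\bar\pi$ differ, so that $K|D|=O(\Phi)$. A quartet containing no pair of $D$ is divided among the branches in the same way in both trees, with the same rooted subtrees. Its topology is therefore unchanged. A quartet formed by a pair of $D$ and two elements of one fixed branch is also unchanged.

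By Lemma 2.2, both partitions have blocks of size $O(\beta^2n)$. Hence, for $xy\in D$, all contexts except weight $O(\beta^2K)$ are generic at the centres of both trees. The resulting quartets contain no other pair of $D$, and each switches between $xy|vv'$ and the star.

Let $R$ be a near source with index $i$, and let $xy\in D$ avoid $O_R$. By Claim 5.5, these quartets change the distance to $R$ by $\pm p\Gamma+O(\beta K)$. The sign is positive exactly when $\pi$ agrees with $\pi_i$ on $xy$. Only $O(\beta Z_R)$ pairs of $D$ meet $O_R$, and each affects quartets of weight at most $K$. The total change of the distance to $R$ is therefore
$$p\Gamma\bigl(d(\bar\pi,\pi_i)-d(\pi,\pi_i)\bigr)+O\bigl(\beta K(|D|+Z_R)\bigr).$$

For a source that is not near, both the change of distance and its contribution to $f(\bar\pi)-f(\pi)$ are $O(K|D|)$. Such sources form a fraction $O(\beta^2)$. Averaging proves the claim. □

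### 5.4. Proof of Lemma 5.2

Let $T''=T'[\pi_0]$. Both $T''$ and $\hat S$ have a node with the same branches as $u$. Put $e=c_{\rm top}-f(\pi_0)$, so that $e\ge-O(\beta\Phi)$ by Claim 5.6. Equation (2) and Claims 5.4, 5.6 and 5.7 give
$$c_P(S_P)\le e+f(\tilde\pi)+\sum_Bc_{P_B}(S_{P_B})+O(\beta\Phi),\tag{4}$$
$$c_P(T)\ge e+f(\pi')+\sum_Bc_{P_B}(T''_B)-O(\beta\Phi).\tag{5}$$

Let $\Phi_B=c_{P_B}(T_0)+c_{P_B}(T''_B)$. By (2) and (5), $\sum_B\Phi_B\le\Phi+O(\beta\Phi)$.

Each $P_B$ has fewer elements than $P$, so the induction hypothesis applies to it with the tree $T''_B$. We also have $f(\tilde\pi)\le\rho f(\pi')$ and $e\le\rho e+O(\beta\Phi)$. Combining these facts with (4), (5), Lemma 4.1 and the properties of $\Psi$, we get
$$c_P(S_P)\le\rho\,c_P(T)+\sum_B\Psi(\Phi_B,M_B)+O(\beta\Phi)\le\rho\,c_P(T)+\Psi(\Phi,\theta M)+C\beta\Phi,$$
where $C$ depends only on $p$ and $\rho$.

Put $y=\beta/\gamma^{1/6}<1$. Then
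$$\Psi(\Phi,M)-\Psi(\Phi,\theta M)=\frac{\varepsilon\Phi y\,(1-\theta^{1/6})}{(1+y)(\theta^{1/6}+y)}\ge\frac{\varepsilon(1-\theta^{1/6})}{4\gamma^{1/6}}\,\beta\Phi .$$
For sufficiently small $\gamma$ this is at least $C\beta\Phi$, which completes the induction. □

## 6. The classification

In a class of finite width $s$, a node may still have a bounded number of branches with more than $s$ leaves. We show that such branches do not affect the threshold.

We use the following result of [6,9]. For fixed $m$ and $\varepsilon$, a randomized polynomial-time algorithm finds a consensus partition whose cost is within a factor $1+\varepsilon$ of the best partition with at most $m$ blocks.

**Lemma 6.1.** *Fix integers $s$ and $\Delta$. MINIMUM CONSENSUS CLUSTERING on at most $\kappa$ partitions, each having at most $\Delta$ blocks larger than $s$, has threshold at most $\rho(\kappa,s)$.*

*Proof.* Let $\rho$ be an achievable ratio for blocks of size at most $s$, and let $G\ge8s$ be a large constant. Some input is within distance $\mathrm{OPT}$ of an optimal partition $\pi^*$. So if $\mathrm{OPT}\le\Delta G^3$, enumeration finds $\pi^*$ in polynomial time. We run this enumeration in any case, and may assume $\mathrm{OPT}>\Delta G^3$.

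Call an input block *giant* if it has more than $G$ elements. Let $q(x)$ be the fraction of inputs in which $x$ lies in a giant block. Put $U_0=\{x:q(x)<1/4\}$ and $U_1=U\setminus U_0$.

*Separating the two sets.* Let $x\in U_0$ lie in a block $C$ of $\pi^*$. Making $x$ a singleton does not help, so on average the inputs co-cluster $x$ with at least $(|C|-1)/2$ other elements of $C$. This average is at most $(|C|-1)/4+s-1$. Hence $|C|\le4s$.

Let $Q\supseteq U_0$ be the union of the blocks of $\pi^*$ of size at most $4s$. Each $x\in Q$ takes part in at least $q(x)G/2$ disagreements on average, so
$$\sum_{x\in Q}q(x)\le4\,\mathrm{OPT}/G.\tag{6}$$
Separating $U_0$ from $U_1$ in $\pi^*$ changes at most $4s|Q\cap U_1|=O(s\,\mathrm{OPT}/G)$ pairs. We may therefore solve the two restricted instances separately. Let $c_0$ and $c_1$ be their cost functions.

*The instance on $U_0$.* Replace every input block of original size greater than $s$ by singletons. Let $c'$ be the new cost function, and let $A$ be the average number of co-clustered pairs of $U_0$ that are lost.

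For any $\pi$, the difference $c'(\pi)+A-c_0(\pi)$ is twice the average number of lost pairs that $\pi$ co-clusters. It is nonnegative. For $\pi^*$, by (6), it is at most
$$8s\sum_{x\in U_0}q(x)+2\Delta G^2=O(s\,\mathrm{OPT}/G).$$
Thus a $\rho$-approximation for $c'$ has $c_0$-cost at most $\rho c_0(\pi^*)+O(\rho s\,\mathrm{OPT}/G)$.

*The instance on $U_1$.* By the Cauchy–Schwarz inequality applied to the giant blocks, the inputs co-cluster on average at least $|S|^2/(16\Delta)$ ordered pairs of any $S\subseteq U_1$, counting pairs $(x,x)$.

Take an optimal partition of $U_1$, with block sizes $n_1\ge n_2\ge\cdots$, and a constant $m\ge32\Delta$. Suppose that it has more than $m$ blocks, and let $t=\sum_{j>m}n_j$.

Form $S$ by taking $\min(n_j,n_m)$ elements from the $j$th block. Then $|S|\ge\max(t,mn_m)$, and the partition co-clusters at most $|S|^2/m$ ordered pairs of $S$. So its cost is at least $t^2/(64\Delta)$.

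As in [7, Lemma 4.1], we now merge small blocks. Among those after the $m$th, repeatedly merge two blocks of size at most $t/m$. This changes at most $t^2/m$ pairs and leaves at most $2m+1$ blocks in all. The cost grows by a factor of at most $1+64\Delta/m$, so the scheme of [6,9] gives a PTAS on $U_1$.

For large $G$ and $m$, the union of the two solutions has a ratio arbitrarily close to $\rho$. □

*Proof of Theorem 2.1.* The lower bound is Theorem 3.1. For the upper bound, first consider unrooted trees. If $s=s(\mathcal C)$ is infinite, apply Theorem 5.1 directly.

If $s$ is finite, there is a constant $\Delta$ such that every node of every tree in $\mathcal C$ has at most $\Delta$ branches larger than $s$. All calls in Theorem 5.1 can then be answered by Lemma 6.1. In either case a randomized oracle is repeated, keeping its cheapest answer, so that all calls succeed with high probability.

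For rooted trees, fix a rooted binary tree on a set of $m\ge2$ new leaves. For a rooted tree $T$ on $V$, let $T^+$ be the unrooted tree obtained by joining the two roots by an edge. Quartets with at least two new leaves are the same in all such trees, and those with exactly one correspond to triplets. Thus
$$d(T^+,T_i^+)\le m\,d(T,T_i)+N^4 .$$

Conversely, an unrooted tree $S$ and a new leaf $o$ give a rooted tree $S_o$ on $V$, obtained by restricting to $V\cup\{o\}$ and rooting at the neighbour of $o$. These trees satisfy $\sum_od(S_o,T_i)\le d(S,T_i^+)$.

So if $S$ is a $\rho$-approximation for $T_1^+,\dots,T_k^+$, the cheapest $S_o$ costs at most $\rho(\mathrm{OPT}+N^4/m)$. Take $m=\lceil kN^4/(p\varepsilon)\rceil$. The bound $\Delta$ grows to at most $\max(\Delta+1,3)$, so the unrooted algorithm applies. □

**Corollary 6.2.** *The following hold for MINIMUM TREE CONSENSUS, rooted or unrooted, for every fixed rational $p\in(0,1]$.*

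1. *There is a randomized $(1.21+\varepsilon)$-approximation for any number of arbitrary input trees.*
2. *There is a randomized PTAS for any number of inputs from a fixed hereditary class of width at most 2. This includes trees of any fixed maximum degree.*
3. *There is an absolute constant $s_0$ such that, unless P = NP, there is no deterministic PTAS for three inputs from any hereditary class of width at least $s_0$.*

*Proof.* Statement 1 follows from [4, Theorem 1.1], which gives a randomized polynomial-time $(1.21+\varepsilon)$-approximation for MINIMUM CONSENSUS CLUSTERING.

For statement 2, suppose that all input blocks have size at most 2. Then the pairs co-clustered by a strict majority of the inputs form a matching. This matching is an optimal partition, so $\rho(\infty,2)=1$.

For statement 3, the APX-hard instances of [7, Section 3] consist of three partitions whose blocks have bounded size, since each block meets a bounded number of gadgets of constant size. Apply Theorem 3.1, whose reduction is deterministic and preserves the number of inputs. □
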